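# Admissible minimax and proper Bayes minimax estimators for samples from heavy-tailed scale mixtures of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centre of a $p$-variate scale mixture of normal distributions with tail index $\nu$, such as the multivariate-$t$ distribution, is estimated under quadratic loss from $n\ge2$ independent observations, where $2<(n-1)\nu<\min(4,p+2)$. A prior with tail $\|\theta\|^{-\beta}$, $\beta\ge0$, gives an admissible estimator if and only if $\beta\ge p+2-(n-1)\nu$. In particular, Stein's harmonic prior gives an inadmissible one. Admissible minimax estimators are constructed throughout this range if $n=2$ or $p\le(n-1)\nu$, which includes $p\le2$. Proper Bayes minimax estimators exist in every dimension, even on the real line: for $n=2$ if $\nu\le2+p/2$, and for every $n\ge2$ if $(n-1)\nu$ is close enough to 2.

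**Abbreviated Title**
Admissible Minimax Estimators for Samples

**AMS subject classifications**
Primary 62C15; Secondary 62C20, 62C10.

**Key words and phrases**
admissible; minimax; proper Bayes; multivariate-$t$ distribution; Pitman estimator; harmonic prior

## 1 Introduction

Two results guide the choice of priors for a $p$-dimensional normal mean. By Brown (1971), a prior with tail $\|\theta\|^{-\beta}$ gives an admissible estimator exactly when $\beta\ge p-2$. By Strawderman (1971, 1972), spherically symmetric proper Bayes minimax estimators exist exactly when $p\ge5$. Brown (1979) argued heuristically that, in regular location problems, the boundary $p-2$ does not depend on the sampling density.

Strawderman (1974) began the study of minimax generalized Bayes estimators for the scale mixtures

$$f(z)=\int_0^\infty(2\pi)^{-p/2}v^{p/2}\exp(-v\|z\|^2/2)\,g(v)\,dv. \tag{1.1}$$

Maruyama (2003) combined the priors of the normal theory with Brown's rule to obtain admissible minimax estimators, covering multivariate-$t$ distributions with at least four degrees of freedom. Maruyama and Takemura (2008) proved the admissibility half of the rule for smooth regularly varying priors, including the harmonic prior $\|\theta\|^{2-p}$, when $f(z)=O(\|z\|^{-p-s})$ with $s>3$. More minimax priors were found by Fourdrinier, Kortbi and Strawderman (2008) and by Fourdrinier, Mezoued and Strawderman (2013).

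These results concern one observation. Outside the normal case a sample has in general no $p$-dimensional sufficient statistic, and the minimax estimator to be improved is Pitman's. Under moment conditions it is admissible exactly when $p\le2$ (Stein, 1959; James and Stein, 1961; Brown, 1966). Perng (1970) showed that moment conditions of this kind cannot simply be dropped.

In this paper we observe $X_i=\theta+Z_i$, $i=1,\dots,n$, where $n\ge2$ and the $Z_i$ are independent with a known density $f$. The loss is $\|\delta-\theta\|^2$. We assume throughout:

**(I)** $f$ is spherically symmetric, $(1+\|z\|)^{p+\nu}f(z)$ is bounded away from $0$ and $\infty$, and it has a limit $A$ as $\|z\|\to\infty$.

**(II)** With $\kappa=(n-1)\nu$ and $\alpha=\kappa-2$, we have $0<\alpha<\min(2,p)$.

The mixture (1.1) satisfies (I) if $\int v^{p/2}g(v)dv<\infty$ and $v^{1-\nu/2}g(v)$ has a finite positive limit at $0$. The $t$ distribution with $\nu$ degrees of freedom is an example.

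Both guiding results change in this setting. The admissibility boundary is $p-\alpha$, so it depends on the sample size (Theorem 2.3). Priors on this boundary give admissible minimax estimators if $n=2$ or $p\le\kappa$. On a subrange of $\nu$, proper Bayes minimax estimators exist for every $p\ge1$ (Theorem 2.5). The reason is that, for a diffuse prior, the risk difference is governed by samples whose $n$ points are all far apart. The posterior then has $n$ sharp modes, and the prior helps to choose among them.

The closest earlier result known to us is that of Takanashi and McAlinn (2026). For predictive densities under Kullback–Leibler loss, with one infinitely divisible observation, they give a sufficient condition for admissibility that depends on the tail index. Our admissibility proof uses Blyth's (1951) method, an inequality of the type used by Eaton (1999), and the logarithmic cutoffs of Brown and Hwang (1982).

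## 2 The Main Result

### 2.1 The generalized Bayes estimators and their risks

Write $q=p+\nu$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and $B(\xi,r)$ is an open ball. The generalized Bayes estimator for a prior density $\pi$ is

$$\delta_\pi(x)=\frac{\int\theta\,\pi(\theta)\prod_i f(x_i-\theta)\,d\theta}{\int\pi(\theta)\prod_i f(x_i-\theta)\,d\theta}.$$

For $\pi\equiv1$ it is the Pitman estimator $\delta_0$. This has constant risk $R_0$ and is minimax (Kiefer, 1957).

Put $\bar\beta=p+1/(5n)$. For $0<\gamma\le\beta\le\bar\beta$ and $c\ge1$, we consider the priors

$$\pi_{\beta,\gamma,c}(\theta)=\rho^{-\beta}\exp\{-c(\beta-\gamma)(c/\rho)^{1/c}\},\qquad \rho=(c^2+\|\theta\|^2)^{1/2}, \tag{2.1}$$

and denote the corresponding estimators by $\delta_{\beta,\gamma,c}$. The prior has tail $\|\theta\|^{-\beta}$ and is proper if $\beta>p$. For $\gamma=\beta$ it is $(c^2+\|\theta\|^2)^{-\beta/2}$. In general its local exponent

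$$\tau(\rho)=-\frac{d\log\pi_{\beta,\gamma,c}}{d\log\rho}=\beta-(\beta-\gamma)(c/\rho)^{1/c}$$

moves slowly from $\gamma$ to $\beta$.

We begin with the flat posterior, centred at the true value. Let $Q$ be the random distribution with density $m^{-1}\prod_l f(Z_l-t)$, where $m$ is the normalizing constant. We write $Q[\varphi(T)]=\int\varphi\,dQ$, so that $\delta_0-\theta=Q[T]$. Let $\mathcal N_u$ be the event that at least two of the $\|Z_i\|$ are at most $u$.

**Lemma 2.1.** *Let $\max(p,\nu)/q<s\le1$. There is $\mu>0$ such that, for $L=\|\xi\|$, $1\le r\le L/8$ and $1\le u\le\infty$,*

$$E[Q(B(\xi,r))^s;\mathcal N_u]\lesssim r^pL^{-p-\kappa}\min(1,u/L)^\mu. \tag{2.2}$$

**Proof.** Put $V_j=\prod_{l\ne j}f(Z_l-Z_j)$. Integrating over $B(Z_j,1)$ gives $m\gtrsim V_j$. If $Z_j$ is the point nearest to $t$, then $\|Z_l-Z_j\|\le2\|Z_l-t\|$, so

$$f(Z_l-t)\lesssim f(Z_l-Z_j). \tag{2.3}$$

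It suffices to treat $u=\infty$ and $u<L/8$. By symmetry we work on the event that $Z_1$ has the smallest norm. Then $f(Z_l-Z_1)\gtrsim f(Z_l)$ by (2.3).

Suppose first that no $Z_l$ lies in $B(\xi,L/2)$. Then

$$Q(B(\xi,r))\lesssim r^pL^{-q}\prod_{l\ge2}\frac{(L+\|Z_l\|)^{-q}}{f(Z_l)}.$$

Here $(r^pL^{-q})^s\le(r/L)^{qs}\le(r/L)^p$. The function $\psi(z)=f(z)^{1-s}(L+\|z\|)^{-qs}$ satisfies

$$\int_{\|z\|\le u}\psi(z)\,dz\lesssim L^{-\nu}\min(1,u/L)^\mu \tag{2.4}$$

with $\mu=qs-\nu$. On $\mathcal N_u$ some $Z_l$ with $l\ge2$ has norm at most $u$. Integration therefore gives (2.2) in this case.

Otherwise, the point nearest to any $t\in B(\xi,r)$ lies in $B(\xi,3L/4)$. By (2.3),

$$Q(B(\xi,r))^s\lesssim\sum_{j:\,Z_j\in B(\xi,3L/4)}(V_j/m)^s\min(1,r/\|Z_j-\xi\|)^{qs}.$$

Since $qs>p$, integrating the last factor against $f$ over $B(\xi,3L/4)$ gives $O(r^pL^{-q})$. In the term $j=1$ all norms exceed $L/4$. That term contributes $O(r^pL^{-q-\kappa})$, and nothing if $u<L/8$.

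For the other terms take $j=2$. We have

$$V_2/m\lesssim\min\Big\{1,\prod_{l\ge3}f(Z_l-Z_2)/f(Z_l)\Big\}.$$

If $u<L/8$, the event $\mathcal N_u$ requires $\|Z_l\|\le u$ for some $l\ge3$. This settles $n=2$. For $n=3$ use (2.4) and

$$f(z)\min\{1,f(z-Z_2)/f(z)\}^s\lesssim\psi(z).$$

For $n\ge4$, assumption (II) implies $\nu<p$. Since $s\ge1/2$, we may replace the $s$th power of the minimum by the square root of the product. The function $\{f(z)f(z-Z_2)\}^{1/2}$ satisfies (2.4) with $\mu=(p-\nu)/2$, and (2.2) follows. $\square$

The density of $Q$ is bounded and varies by a bounded factor on unit balls. Hence the measure $E[Q(\cdot);\mathcal N_u]$ has a density $k_u$ with

$$k_u(t)\lesssim(1+\|t\|)^{-p-\kappa}\min(1,u/\|t\|)^\mu. \tag{2.5}$$

In particular $R_0<\infty$.

Next we describe widely separated samples. For $y=(y_1,\dots,y_{n-1})$ and $y_0=0$, put

$$W_i=\prod_{l\ne i}\|y_l-y_i\|^{-q},\qquad w_i=W_i\Big/\sum_lW_l,\qquad\lambda(dy)=W_0\,dy.$$

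Let $Q_y$ put mass $w_i$ at $y_i$, and let $Q^\rho$ be the law of $T/\rho$ under $Q$.

On the event that $Z_1$ has the smallest norm, write $Z_{i+1}=\rho y_i$. Then $\rho^\kappa$ times the density of $(Z_1,y)$ is bounded by a multiple of $f(z_1)W_0$, and it tends to $A^{n-1}f(z_1)W_0$ as $\rho\to\infty$. For fixed $z_1$ and distinct $y_0,\dots,y_{n-1}$, the density of $Q^\rho$ is proportional to

$$\rho^pf(\rho t-z_1)\prod_{i\ge1}\rho^qf(\rho(t-y_i)). \tag{2.6}$$

Near $y_i$ this converges to a point mass $A^{n-1}W_i$. Outside any fixed neighbourhood of these points it is $O(\rho^{-\nu}(1+\|t\|)^{-nq})$. Thus $Q^\rho\to Q_y$ weakly. Fatou's lemma applied to (2.2) gives, for $0<r\le\|\xi\|/8$ and $0<\varepsilon\le\infty$,

$$\int_{\min_{i\ge1}\|y_i\|\le\varepsilon}Q_y(B(\xi,r))^s\,\lambda(dy)\lesssim r^p\|\xi\|^{-p-\kappa}\min(1,\varepsilon/\|\xi\|)^\mu. \tag{2.7}$$

For $\|e\|\le1$ let

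$$H_e(t)=(1+2e't+\|t\|^2)^{1/2}=(\|t+e\|^2+1-\|e\|^2)^{1/2}.$$

Call $\ell=\exp\{-\varphi(\log H_e)\}$ a *profile* if $\varphi(0)=0$, $0\le\varphi'\le\bar\beta$ and $|\varphi''|\le\bar\beta$. The functions $H_e^{-\tau}$ with $0\le\tau\le\bar\beta$ are profiles. So is

$$\ell(t)=\pi_{\beta,\gamma,c}(\theta+\rho t)/\pi_{\beta,\gamma,c}(\theta),\qquad\text{with } e=\theta/\rho. \tag{2.8}$$

For a distribution $P$ under which $\|T\|^2$ and $\ell(\pm T)$ are integrable, define

$$G(P,\ell)=\frac12\sum_\pm\left\|\frac{P[T\ell(\pm T)]}{P[\ell(\pm T)]}\right\|^2-\|P[T]\|^2.$$

Since $Z$ and $-Z$ have the same law, the profile (2.8) satisfies

$$R(\theta,\delta_{\beta,\gamma,c})-R_0=\rho^2E\,G(Q^\rho,\ell). \tag{2.9}$$

**Lemma 2.2.** *Uniformly in $P$ and in the profile $\ell$,*

$$|G(P,\ell)|\lesssim1+P[\|T\|^2], \tag{2.10}$$

$$|G(P,\ell)|\lesssim P[\min(\|T\|^4,\|T\|^2)]+\sum_\pm\min\{1,P[\ell(\pm T);\|T\|>1/2]\}. \tag{2.11}$$

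**Proof.** A profile is nonincreasing in $\|t+e\|$. Chebyshev's covariance inequality gives

$$P[\|T+e\|^2\ell]/P[\ell]\le P[\|T+e\|^2], \tag{2.12}$$

which proves (2.10).

Denote the right side of (2.11) by $\sigma^4$. By (2.10) we may assume that $\sigma$ is small. Put $\bar T=T\,1\{\|T\|\le1/2\}$. Then $P[\|\bar T\|^j]\le\sigma^j$ for $1\le j\le4$. Since $\ell\le1$ for $\|t\|\ge2$, we also have

$$P[(1+\|T\|)(1+\ell);\|T\|>1/2]\lesssim\sigma^4.$$

Profiles are uniformly bounded in $C^2$ on $\|t\|\le1/2$. Taylor's formula gives

$$P[\ell]=1+O(\sigma),\qquad \mathrm{Cov}_P(T,\ell)=\mathrm{Cov}_P(\bar T)\nabla\ell(0)+O(\sigma^3).$$

Therefore

$$\|P[T\ell]/P[\ell]\|^2-\|P[T]\|^2=2P[\bar T]'\,\mathrm{Cov}_P(\bar T)\nabla\ell(0)+O(\sigma^4).$$

The leading term cancels in the sum over the two signs. $\square$

The limiting risk difference is described by

$$I(e,\tau)=\int G(Q_y,H_e^{-\tau})\,\lambda(dy).$$

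For $\|e\|=1$ it does not depend on $e$, and we write $I(\tau)$.

**Theorem 2.1.** *The integral $I(e,\tau)$ converges absolutely and is continuous on $\|e\|\le1$, $0\le\tau\le\bar\beta$. Fix $\beta$ and $\gamma$. Along any sequence of pairs $(c,\theta)$ with $\rho\to\infty$, $\theta/\rho\to e$ and $\tau(\rho)\to\tau$,*

$$\rho^\alpha\{R(\theta,\delta_{\beta,\gamma,c})-R_0\}\to nA^{n-1}I(e,\tau).$$

**Proof.** Since $\bar\beta-p<\min(\nu,p^2/\nu)$, we can fix $s$ with $\max(p,\nu)/q<s<p/\bar\beta$. Every profile satisfies

$$\ell\lesssim1+\sum_{j\ge5}2^{j\bar\beta}\,1\{H_e<2^{-j}\}.$$

If $\{H_e<2^{-j}\}$ is nonempty, it lies in $B(-e,2^{-j})$ and $\|e\|\ge1/2$. For the profile (2.8) we then also have $\rho2^{-j}\ge c\ge1$.

Insert this bound in (2.11), and use $\min(1,x_0+\sum x_j)\le x_0+\sum x_j^s$. For $\varepsilon\rho\ge1$, (2.2) and (2.5) give

$$\rho^\kappa E[|G(Q^\rho,\ell)|;\mathcal N_{\varepsilon\rho}]\lesssim\zeta(\varepsilon),$$

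where, for some $\mu>0$,

$$\zeta(\varepsilon)=\min(1,\varepsilon)^\mu+\int\frac{\min(\|t\|^4,\|t\|^2)}{\|t\|^{p+\kappa}}\min(1,\varepsilon/\|t\|)^\mu\,dt.$$

The same argument with (2.7) gives, for every profile,

$$\int_{\min_{i\ge1}\|y_i\|\le\varepsilon}|G(Q_y,\ell)|\,\lambda(dy)\lesssim\zeta(\varepsilon). \tag{2.13}$$

Because $2<\kappa<4$, we have $\zeta(\infty)<\infty$, and $\zeta(\varepsilon)\to0$ as $\varepsilon\to0$. On the complementary set $\lambda$ is finite and the bound (2.10) is integrable. This proves absolute convergence and continuity.

Off $\mathcal N_{\varepsilon\rho}$, use the coordinates $(z_1,y)$, with a factor $n$ for the choice of the shortest $Z_i$. The profiles (2.8) converge to $H_e^{-\tau}$ locally uniformly where $H_e>0$. They are at most $1$ for $\|t\|\ge2$, and

$$\int_{\|t\|\le2}\ell(t)\,dt\lesssim\rho^{\bar\beta-p}=o(\rho^\nu).$$

By (2.6), $G(Q^\rho,\ell)\to G(Q_y,H_e^{-\tau})$ for almost every $(z_1,y)$.

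Finally, for $K\ge1$, (2.10) gives $|G|\lesssim K^2+Q^\rho[\|T\|^2;\|T\|>K]$. By (2.5), $\rho^\kappa$ times the expectation of the last term is $O(K^{-\alpha})$. We may therefore pass to the limit off $\mathcal N_{\varepsilon\rho}$. Let $\varepsilon\to0$ and use (2.9). $\square$

We now determine the sign of $I$ in the cases needed for minimaxity.

**Theorem 2.2.**

1. *For all sufficiently small $\tau>0$, $I(e,\tau)<0$ for every $\|e\|\le1$.*
2. *If $p\le\kappa$, then $I(\tau)<0$ for $0<\tau\le p-\alpha$.*
3. *If $n=2$, then $I(e,p-\alpha)<0$ for every $\|e\|\le1$, and $I(\tau)<0$ for $0<\tau\le\min\{2(p-\alpha),\bar\beta\}$.*
4. *For each $n$ and $p$ there is $\alpha_0>0$ such that, if $\alpha<\alpha_0$, then $I(e,\bar\beta)<0$ for every $\|e\|\le1$.*

**Proof.** We use two preliminary facts. The first is the classical superharmonicity of Riesz kernels. Substituting $t=z/\|z\|^2$ gives

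$$\int_{\|t\|>\varepsilon}\frac{H_e(t)^{\alpha-p}-1}{\|t\|^{p+\alpha}}\,dt=\int_{\|z\|<1/\varepsilon}\{H_e(z)^{\alpha-p}-\|z\|^{\alpha-p}\}\,dz\le0. \tag{2.14}$$

The inequality holds because $H_e(z)\ge\|z+e\|$, and among balls of a given radius the centred one maximizes the integral of $\|z\|^{\alpha-p}$.

The second fact lets the $n$ points take turns as the true value. Put $x_i=\theta+y_i$ for $0\le i<n$. Let $\Omega_N$ be the set of configurations whose mutual distances all lie in $[1/N,N]$. If $\Phi(x,\theta)$ is symmetric in the points of $x$ and the integrals converge absolutely, relabelling gives

$$\int\!\!\int_{\Omega_N}\Phi(x,\theta)\,\lambda(dy)\,d\theta=\frac1n\int_{\Omega_N}\sum_iW_i\,\Phi(x,x_i)\,dx. \tag{2.15}$$

The set $\Omega_N$ is invariant under $y\mapsto-y$. Averaging over the two signs therefore has no effect on integrals over it.

*Part 1.* Put $\phi=-\log H_e$ and

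$$\omega_e(t)=\min(\|t\|^4,\|t\|^{2+\alpha/2})\{1+H_e(t)^{-1/2}+H_e(-t)^{-1/2}\}.$$

We first show that, for $0\le\tau\le1/4$ and $P=Q_y$,

$$|\partial_\tau G(P,H_e^{-\tau})|\lesssim P[\omega_e]. \tag{2.16}$$

Let $P_\tau$ be $P$ reweighted by $H_e^{-\tau}$ and normalized. The derivative is $P_\tau[T]'\mathrm{Cov}_{P_\tau}(T,\phi)$ plus the same expression for $-e$. If $\sigma^4=P[\omega_e]$ is small, the expansion in Lemma 2.2 gives

$$P_\tau[T]=P[\bar T]+O(\sigma^2),\qquad\mathrm{Cov}_{P_\tau}(T,\phi)=-\mathrm{Cov}_P(\bar T)e+O(\sigma^3).$$

The leading products cancel between $e$ and $-e$, which gives (2.16).

Otherwise put $M=2+P[\omega_e]$. By (2.12), $P_\tau[\|T\|^2]\lesssim M^{4/(4+\alpha)}$. Also

$$P_\tau[\exp(|\phi|/4)]\le P[H_e^{-\tau}\exp(|\phi|/4)]\,P[H_e^\tau]\lesssim M^2,$$

so Jensen's inequality gives $P_\tau[\phi^2]\lesssim\log^2M$. The derivative is then $O(M^{4/(4+\alpha)}\log M)=O(M)$, and (2.16) follows.

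By (2.7), $e\mapsto Q_y[\omega_e]$ is continuous into $L^1(\lambda)$. Hence, if $e_k\to e$ and $\tau_k\downarrow0$, dominated convergence gives $I(e_k,\tau_k)/\tau_k\to\mathcal L\phi$, where

$$\mathcal L\phi=2\int\sum_{i\ge1}w_i\,\bar y'(y_i-\bar y)\,\phi^\circ(y_i)\,\lambda(dy).$$

Here $\bar y=Q_y[T]$ and $\phi^\circ(t)=\{\phi(t)+\phi(-t)\}/2-\phi(0)$.

If $\phi^\circ$ is replaced by the indicator of $1<\|t\|<2$, the sum of the absolute values of the terms is $O(Q_y[\|T\|^2;\|T\|>1])$, which is integrable. So $\mathcal L$ integrates $\phi^\circ$ against a locally finite signed measure on $\mathbb R^p\setminus\{0\}$. This measure is orthogonally invariant and homogeneous of degree $-\alpha$, as is the measure obtained from the absolute values. Consequently

$$\mathcal L\phi=C_1\int\phi^\circ(t)\|t\|^{-p-\alpha}\,dt$$

for a constant $C_1$, whenever the right side converges absolutely.

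To find the sign of $C_1$, take a nonzero smooth $\psi$ with compact support. Put $\bar x=\sum w_ix_i$ and $U(x)=\sum w_i(x_i-\bar x)\psi(x_i)$. Apply (2.15) to $\Phi=2\psi(\theta)(\bar x-\theta)'U(x)$ and let $N\to\infty$. The left side tends to $\int\psi(\theta)\,\mathcal L\{\psi(\theta+\cdot)\}\,d\theta$, and we obtain

$$-\frac{C_1}2\iint\frac{\{\psi(\theta+t)-\psi(\theta)\}^2}{\|t\|^{p+\alpha}}\,dt\,d\theta=-\frac2n\int\|U(x)\|^2\sum_iW_i\,dx<0.$$

Thus $C_1>0$. For $\phi=-\log H_e$ we have $(p-\alpha)\phi<H_e^{\alpha-p}-1$ almost everywhere, so $\mathcal L\phi<0$ by (2.14). Compactness of the unit ball proves part 1.

*Part 2.* We compare a prior with its own translate, as in the difference quotient method of elliptic regularity theory. Fix $\tau_0\in(0,p-\alpha)$ and a unit vector $v$, and let $\tau_0\le\tau<p-\alpha$. Put $\pi(\theta)=\|\theta\|^{-\tau}$ and $\pi^v(\theta)=\pi(\theta+v)$. Define

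$$d(x)=\frac{\sum W_i\pi(x_i)x_i}{\sum W_i\pi(x_i)},$$

and define $d^v$ in the same way from $\pi^v$. Let

$$\Delta_N(\theta)=\int_{\Omega_N}\{\|d(x)-\theta\|^2-\|\bar x-\theta\|^2\}\,\lambda(dy).$$

Replacing $d$ by $d^v$ gives $\Delta_N(\theta+v)$. By scaling and (2.13), $|\Delta_N(\theta)|\lesssim\|\theta\|^{-\alpha}$ uniformly in $N$, and $\Delta_N(\theta)\to I(\tau)\|\theta\|^{-\alpha}$ as $N\to\infty$.

Apply (2.15) to

$$\Phi=(\pi-\pi^v)(\theta)\{\|d-\theta\|^2-\|d^v-\theta\|^2\}.$$

For fixed $N$, both $\|d-d^v\|$ and $\Delta_N$ are bounded, and both are $O(\|\theta\|^{-2})$ at infinity. For $\Delta_N$ this follows from (2.11). Also $\pi-\pi^v=O(\|\theta\|^{-\tau-1})$ at infinity, and $p\le3$. All the integrals thus converge absolutely. Since $d$ and $d^v$ are weighted means, the identity becomes

$$\int\Delta_N\,(2\pi-\pi^v-\pi^{-v})\,d\theta=-\frac1n\int_{\Omega_N}\|d-d^v\|^2\sum_iW_i\,(\pi+\pi^v)(x_i)\,dx.$$

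We have $\alpha+\tau<p<\alpha+\tau+2$, so $\|\theta\|^{-\alpha}|2\pi-\pi^v-\pi^{-v}|$ is integrable. Letting $N\to\infty$ gives

$$I(\tau)J(\tau)=-\frac1n\int\|d-d^v\|^2\sum_iW_i\,(\pi+\pi^v)(x_i)\,dx, \tag{2.17}$$

where

$$\begin{aligned}J(\tau)&=\int\|\theta\|^{-\alpha}(2\pi-\pi^v-\pi^{-v})\,d\theta\\&=\int(\|\theta\|^{-\alpha}-\|\theta+v\|^{-\alpha})(\|\theta\|^{-\tau}-\|\theta+v\|^{-\tau})\,d\theta.\end{aligned}$$

The second equality is a summation by parts, whose boundary term on $B(0,L)$ is $O(L^{p-\alpha-\tau-2})$. The last integrand is nonnegative, and $0<J(\tau)\lesssim1/(p-\alpha-\tau)$.

On a small neighbourhood $\mathcal U$ of the configuration $(v,2v,\dots,nv)$ we have $\|d-\bar x\|\gtrsim1$, uniformly in $\tau$. On $2^{-j}\mathcal U$ it follows that $\|d-\bar x\|\gtrsim2^{-j}$, while $\|d^v-\bar x\|\lesssim4^{-j}$. These sets are disjoint. So, for some $j_0$, the integral in (2.17) is at least a multiple of

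$$\sum_{j\ge j_0}2^{-j(p-\alpha-\tau)}\gtrsim1/(p-\alpha-\tau).$$

Hence $I$ is bounded above by a negative constant on $[\tau_0,p-\alpha)$. Since $I$ is continuous and $\tau_0$ is arbitrary, part 2 follows.

*Part 3.* Here $w_0=w_1=1/2$. With $\ell=H_e^{-\tau}$ and $\chi_\tau=(\ell-1)/(\ell+1)$,

$$4I(e,\tau)=\lim_{\varepsilon\to0}\int_{\|t\|>\varepsilon}(2\chi_\tau+\chi_\tau^2)\|t\|^{-p-\alpha}\,dt.$$

The identity $2\chi_\tau+\chi_\tau^2=\ell-1-\ell\chi_\tau^2$ and (2.14) give $I(e,p-\alpha)<0$.

For $\|e\|=1$ put $z=t+e$. We may replace the excluded ball by $\{\|z-e\|^2\le\varepsilon^2\|z\|\}$, with error $O(\varepsilon^{2-\alpha})$. The inversion $z\mapsto z/\|z\|^2$ preserves this set and changes the sign of $\chi_\tau$. It multiplies $\|z-e\|^{-p-\alpha}dz$ by $\|z\|^{\alpha-p}$. Therefore

$$4I(\tau)=\int_{\|z\|<1}\frac{1+\|z\|^{\alpha-p}}{\|z-e\|^{p+\alpha}}\,\chi_\tau\,(\chi_\tau-2\chi_{p-\alpha})\,dz.$$

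In this integral $\chi_\tau=\tanh\{(\tau/2)\log(1/\|z\|)\}>0$. Since $\tanh2u<2\tanh u$ for $u>0$, the integrand is negative when $\tau\le2(p-\alpha)$.

*Part 4.* The function $I$ depends on $f$ only through $\nu$, so take $f$ to be the $t$ density and let $\nu\downarrow2/(n-1)$. The proof of Lemma 2.1 does not use $\kappa>2$. Its constants can be chosen uniformly in this limit, with $\mu$ bounded away from zero. By (2.13), the set $\min_{i\ge1}\|y_i\|\le2$ then contributes $O(1)$ to $I(e,\bar\beta)$.

On the complement put $b_i=(2/\|y_i\|)^p\le1$. For $\ell=H_{\pm e}^{-\bar\beta}$,

$$\|Q_y[T\ell]/Q_y[\ell]\|^2\le\sum_{i\ge1}\|y_i\|^2\min(1,b_iW_i/W_0).$$

With products and integration over the $y_l$, $l\ne0,i$, we have

$$\int\min\Big\{\prod_l\|y_l\|^{-q},\ b_i\prod_l\|y_l-y_i\|^{-q}\Big\}\prod_ldy_l\lesssim b_i^{\min(1/2,\,p/q)}\|y_i\|^{-(n-2)\nu}.$$

This is trivial for $n=2$. For $n\ge4$, bound the minimum by the geometric mean. For $n=3$, use the first entry on $B(y_i,b_i^{1/q}\|y_i\|/2)$ and the second entry elsewhere. It follows that the positive terms of $G$ contribute $O(1)$ on the complement as well.

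The remaining term is $-\|Q_y[T]\|^2$. Integrating over the dyadic dilates of a small neighbourhood of $(3v,6v,\dots,3(n-1)v)$ gives

$$\int_{\min_{i\ge1}\|y_i\|>2}\|Q_y[T]\|^2\,\lambda(dy)\gtrsim\sum_{j\ge0}2^{-j\alpha}\gtrsim1/\alpha.$$

Thus $I(e,\bar\beta)\to-\infty$ uniformly in $e$. $\square$

### 2.2 Admissibility and Minimaxity

Admissibility can be decided for a much larger class of priors than (2.1). Neither smoothness nor symmetry of the prior is needed.

**Theorem 2.3.** *Assume (I) and (II). Let $\pi\ge0$ be locally integrable, with $\pi(\theta)\asymp\|\theta\|^{-\beta}$ for large $\|\theta\|$, where $\beta\ge0$. Then $\delta_\pi$ is admissible if and only if $\beta\ge p-\alpha$.*

**Proof.** *Sufficiency.* Let $\beta\ge p-\alpha$. Consider the $\sigma$-finite measure $\mathbb P$, with integral $\mathbb E$, under which $\theta$ has density $\pi$ and $X$ follows the model. Given $X$, draw $\theta^*$ from the $\pi$-posterior and $\tilde\theta$ from the flat posterior, independently of each other and of $\theta$. Then $\theta$ and $\theta^*$ are exchangeable. Given $\theta$, the difference $\tilde\theta-\theta$ has the density $k_\infty$ in (2.5).

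Put $u_N(\theta)=\{1-N^{-1}\log_2(1+\|\theta\|)\}_+$. Let $\delta_N$ and $m_N$ be the Bayes estimator and the marginal density for the finite prior $\pi u_N^2$. We have

$$\delta_N-\delta_\pi=\frac{\mathbb E[(\theta-\theta^*)\{u_N(\theta)^2-u_N(\theta^*)^2\}\mid X]}{2\,\mathbb E[u_N(\theta)^2\mid X]}.$$

By the Cauchy–Schwarz inequality, the Bayes risk difference satisfies

$$\int\|\delta_N-\delta_\pi\|^2m_N\,dx\le\mathbb E\big[\|\theta-\theta^*\|^2\{u_N(\theta)-u_N(\theta^*)\}^2\big]. \tag{2.18}$$

Let $D_j=\{2^j\le1+\|\theta\|<2^{j+1}\}$, whose $\pi$-mass is $O(2^{\alpha j})$. Let $E_{ij}$ be the contribution of $\theta\in D_i$, $\theta^*\in D_j$ to the right side. By symmetry we may take $l=j-i\ge0$. Note that $E_{ij}=0$ for $i\ge N$.

Choose $l_0$ so that $\Lambda=2^{j-\alpha l/8}$ lies in $[2^{i+2},2^{j-2}]$ whenever $l>l_0$. For $l\le l_0$ we have $|u_N(\theta)-u_N(\theta^*)|\lesssim N^{-1}2^{-i}\|\theta-\theta^*\|$ and

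$$\|\theta-\theta^*\|\lesssim\min(\|\theta-\tilde\theta\|,2^i)+\min(\|\theta^*-\tilde\theta\|,2^i).$$

Hence $E_{ij}\lesssim N^{-2}2^{-2i}2^{\alpha i}2^{(4-\kappa)i}=N^{-2}$.

For $l>l_0$, splitting according to whether $\|\tilde\theta\|>\Lambda$ gives

$$\mathbb P(\theta\in D_i,\theta^*\in D_j)\lesssim2^{\alpha i}\Lambda^{-\kappa}+2^{\alpha j}\Lambda^p2^{-(p+\kappa)j}\lesssim2^{-2j}2^{-\alpha l/8}.$$

Hence $E_{ij}\lesssim N^{-2}(l+1)^22^{-\alpha l/8}$. Summing over $i<N$ and $l\ge0$ shows that (2.18) is $O(1/N)$.

If the risk of $\delta$ nowhere exceeds that of $\delta_\pi$, then $\int\|\delta_N-\delta\|^2m_N\,dx=O(1/N)$ as well. So $\int\|\delta-\delta_\pi\|^2m_N\,dx\to0$. Since $m_N$ increases to a positive limit, $\delta=\delta_\pi$ almost everywhere.

*Necessity.* Let $0\le\beta<p-\alpha$. By (I), the likelihood ratio between any two parameter values is bounded. If the risk of $\delta_\pi$ is infinite somewhere, it is therefore infinite everywhere, and $\delta_0$ is better. Suppose that it is finite.

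For $K\ge2$ and $r_0\ge2$, write $r=\|x_1\|$ and define

$$\mathcal A=\{x:\ r\ge r_0,\ \ \|x_i-iKx_1\|\le Kr/4\ \text{ for } i=2,\dots,n\}.$$

On $\mathcal A$ all mutual distances are comparable to $Kr$. Multiply $\pi(\theta)\prod f(x_i-\theta)$ by $(Kr)^{q(n-1)}r^\beta$. For large $r$, the mass of $B(x_1,\sqrt r)$ is then comparable to $1$, and the mass of each other ball $B(x_i,\sqrt r)$ is comparable to $K^{-\beta}$. The constants do not depend on $K$.

For fixed $K$, the rest of the space has mass $o(1)$ and first absolute moment $o(r)$ as $r\to\infty$. Indeed, the mass of $\|\theta\|\le r/2$ is $O(r^{-\nu})$, because $\beta<p$. The mass of the remainder is $O(r^{-\nu/2})$ by (2.3). The first moment over $\|\theta\|\ge2(n+1)Kr$ is $O(r^{1-\nu})$.

Now $x_1'(x_i-x_1)\ge Kr^2$ for $i\ge2$. So there is $\eta_0>0$, independent of $K$, such that for $r_0$ large enough

$$x_1'\delta_\pi(x)\ge(1+2\eta)r^2\quad\text{on }\mathcal A,\qquad\text{where }\eta=\eta_0K^{1-\beta}.$$

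Assume also that $\eta r_0\ge1$, and put

$$\delta^*(x)=\delta_\pi(x)-\eta\,x_1\,1_{\mathcal A}(x).$$

With $L=\|\theta\|$, the change in loss on $\mathcal A$ satisfies

$$\|\delta^*-\theta\|^2-\|\delta_\pi-\theta\|^2\le-\eta^2r^2+2\eta r\{L-(1+\eta)r\}. \tag{2.19}$$

If $L\le(1+\eta)r_0$, this is always negative, and the risk strictly decreases.

Let $L>(1+\eta)r_0$. The event $\mathcal A\cap\{\|X_1-\theta\|\le1\}$ has probability at least a multiple of $(KL)^{-\kappa}$. On it, (2.19) is at most $-\eta^2r^2$, and $r\asymp L$.

The change can be positive only if $r<L/(1+\eta)$, and it is then at most $2\eta rL$. There are two cases.

- If $r\ge L/K$, all $n$ observations are at distance at least $\min\{3/4,\eta/(1+\eta)\}L$ from $\theta$. This has probability at most $C_KL^{-\kappa-\nu}$.
- The event $r<L/K$ has probability $O(K^{-p}L^{-\nu})$. On $\mathcal A$, at least $n-2$ of $X_2,\dots,X_n$ are at distance at least $L/(16n)$ from $\theta$. This is because they all have norm at most $L/2$ if $Kr\le L/(4n)$, and are more than $L/(8n)$ apart otherwise. By independence, this case has probability $O(K^{-p}L^{-\kappa})$.

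Consequently, with $C$ independent of $K$,

$$R(\theta,\delta^*)-R(\theta,\delta_\pi)\le\eta L^{2-\kappa}\{-C^{-1}K^{1-\beta-\kappa}+CK^{-1-p}+C_KL^{-\nu}\}.$$

The condition $\beta<p-\alpha$ says exactly that $1-\beta-\kappa>-1-p$. Choosing $K$ large and then $r_0$ large makes the right side negative. $\square$

The priors $h_{a,b}$ of Maruyama (2003), with $a<p/2+1$ and $b>-1$, have tail $\|\theta\|^{2a-p-2}$. Under (I) and (II) they give admissible estimators exactly when $a\le(n-1)\nu/2$, which is stricter than the condition $a\le2$ for one observation. The harmonic prior always gives an inadmissible estimator in this range.

We turn to minimaxity.

**Theorem 2.4.** *Suppose that $I(e,\gamma)<0$ for every $\|e\|\le1$, and that $I(\tau)<0$ for $\gamma\le\tau\le\beta$. Then there are $c_0$ and $\varepsilon>0$ such that, for $c\ge c_0$ and all $\theta$,*

$$R(\theta,\delta_{\beta,\gamma,c})\le R_0-\varepsilon(c^2+\|\theta\|^2)^{-\alpha/2}. \tag{2.20}$$

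**Proof.** Otherwise there is a sequence $(c,\theta)$ with $c\to\infty$ along which $\liminf\rho^\alpha\{R(\theta,\delta_{\beta,\gamma,c})-R_0\}\ge0$. Pass to a subsequence on which $\theta/\rho\to e$ and $\tau(\rho)\to\tau\in[\gamma,\beta]$. If $\|e\|<1$, then $\rho/c$ is bounded, and so $\tau=\gamma$. In every case $I(e,\tau)<0$, which contradicts Theorem 2.1. $\square$

Theorems 2.2, 2.3 and 2.4 together give the estimators we were looking for.

**Theorem 2.5.** *Assume (I) and (II). In each of the following cases, for all sufficiently large $c$, the estimator $\delta_{\beta,\gamma,c}$ is admissible and minimax and satisfies (2.20).*

1. *$p\le(n-1)\nu$, $\beta=p+2-(n-1)\nu$, and $\gamma>0$ is sufficiently small.*
2. *$n=2$ and $\gamma=\beta=p+2-\nu$.*
3. *$n=2$, $\nu\le2+p/2$, and both $\beta-p>0$ and $\gamma>0$ are sufficiently small.*
4. *$(n-1)\nu<2+\alpha_0$, with $\alpha_0=\alpha_0(n,p)$ as in Theorem 2.2, and $\gamma=\beta=p+1/(5n)$.*

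*In cases 3 and 4 the estimator is proper Bayes.*

**Proof.** In all cases $\beta\ge p-\alpha$, so Theorem 2.3 gives admissibility. It remains to check the hypotheses of Theorem 2.4. In case 1 they follow from parts 1 and 2 of Theorem 2.2. In cases 2 and 4 they follow from parts 3 and 4, respectively.

In case 3 we have $2(p-\alpha)\ge p$. By part 3, $I<0$ on $(0,p]$, and by continuity $I<0$ on a slightly longer interval. Part 1 supplies the other hypothesis. $\square$

The constants $c_0$ and $\alpha_0$, and the required smallness of $\gamma$ and $\beta-p$, are not evaluated here. When $n\ge3$ and $p>(n-1)\nu$, we have proved minimaxity for an admissible prior only in case 4. The missing step is to extend part 2 of Theorem 2.2 to these dimensions.

We close with multivariate-$t$ examples.

- For two observations on the real line with $2<\nu<3$, the prior $(c^2+\theta^2)^{-(3-\nu)/2}$ with large $c$ gives an admissible estimator whose risk is everywhere below that of the sample mean. If $\nu\le5/2$, a proper prior achieves this.
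- For two observations from the bivariate $t$ distribution with three degrees of freedom, the same holds for $(c^2+\|\theta\|^2)^{-1/2}$, and again for a proper prior.
- For four Cauchy observations in dimension two or three, case 1 gives admissible minimax estimators whose priors have tail $\|\theta\|^{1-p}$.
- For $p\ge3$ and $3<\nu<4$, the harmonic prior gives an admissible estimator from one observation (Maruyama and Takemura, 2008) and an inadmissible estimator from two.
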